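\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tb}{\widetilde\beta}
\newcommand{\hb}{\widehat\beta}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}

\title{Generalized BIC in misspecified models of nearly linear dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized BIC of Lv and Liu (2014) rests on an expansion of the log-marginal likelihood of a misspecified generalized linear model of fixed dimension $d$. We give an expansion whose error vanishes for $d$ up to a small multiple of $n/\log n$, for deterministic designs with leverages of order $d/n$. The penalty is treated as a function of the parameter, refined by explicit terms, and optimized jointly with the quasi-log-likelihood. With $L$ terms and largest scaled leverage $h$, the error is at most $d(CLh)^L$ plus a term exponentially small in $1/h$. The constant $C$ is absolute, so $L$ may grow with $n$, and the dependence on $d$, $h$ and $L$ is sharp. By contrast, no formula built from a fixed number of derivatives at the quasi-maximum likelihood estimator is accurate for all such designs beyond $d=n^{2/3}$. We also show that the errors of nested models cancel. One term already gives Bayes factors between close competitors for $d=o(n^{3/4})$, and this threshold is exact.
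\end{abstract}

\section{Introduction}\label{sec1}

Suppose that a response and $p$ covariates are recorded for $n$ subjects, and that subsets of the covariates are to be compared through generalized linear models (GLMs), none of which need be correct. The Bayesian principle ranks the subsets by posterior probability. It becomes an information criterion once the log-marginal likelihood has been expanded, as in the BIC of Schwarz (1978). Lv and Liu (2014) carried out this expansion for misspecified GLMs with deterministic designs and obtained the generalized BIC (GBIC). They kept the model dimension $d$ fixed and raised the problem of letting it diverge. Since an additive error in the expansion is a multiplicative error in the posterior odds, the natural goal is an error that tends to zero.

Several authors have enlarged the range of $d$. Demirkaya et al.\ (2022) extended the expansion to high-dimensional misspecified models. Their remainder is $o(d)$ under bounded misspecification, and they require the standardized Hessian to vary by $o(1/d)$ near the best parameter. The Laplace approximation for GLMs was justified for $d^3=o(n)$, up to logarithmic factors, by Barber, Drton and Tan (2016), Tang and Reid (2021) and Lee, Chae and Martin (2025). Katsevich (2024) reached $d^2=o(n)$. The strongest result known to us is that of Katsevich and Katsevich (2026), who gave a rigorous form to the proposal of Shun and McCullagh (1995) to expand the logarithm of the integral. For each fixed order $L$ they obtained the remainder $O(d^{L+1}/n^L)$, assuming that the derivative tensors of the average log-likelihood up to order $2L+2$ have bounded operator norms. This assumption is restrictive in regression, where a single row of squared length $d$ contributes a term of norm about $d^{k/2}/n$ to the $k$th tensor.

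In this paper we replace such assumptions by a bound on the leverages, and we let the order grow with $n$. We first prove an expansion with remainder essentially $d(CLh)^L$, where $h$ is the largest scaled leverage. Taking $L$ of order $\log n$ gives a vanishing error up to dimension of order $n/\log n$. The expansion is not evaluated at the quasi-maximum likelihood estimator (QMLE), and we show that every expansion of fixed order at the QMLE breaks down at $d=n^{2/3}$. We then bound the difference between the remainders of two nested models. For $h$ of order $d/n$, the expansion of order $L$ gives a single marginal likelihood when $d=o(n^{L/(L+1)})$, but it gives the Bayes factor of two close competitors when $d=o(n^{(2L+1)/(2L+2)})$.

The ingredients have a history. Our first-order criterion has the form of the message length of Wallace and Freeman (1987). The higher terms are those of the loop expansion of the effective action in physics (Jona-Lasinio, 1964; Jackiw, 1974). The differential equation that we use to bound the remainder is due to Wetterich (1993), and the same Gaussian tilts underlie the stochastic localization of Eldan (2013). Controlling gradients in the maximum norm on a complex polydisc, in order to get bounds uniform in the dimension, is an idea of Sj\"ostrand (1993). We combine it with Grothendieck's inequality, which is what makes the bounds depend on the design only through its leverages. Cancellation in ratios of Laplace approximations goes back to Tierney and Kadane (1986). Katsevich and Katsevich (2026) proved it in high dimensions for the coefficients of the expansion, with no gain in the remainder. The exponent $3/4$ also occurs for modified profile likelihoods in stratified models (Sartori, 2003).

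Section \ref{sec2} fixes the setting, and Section \ref{sec3} states the expansions. The conditions and the underlying finite-sample bounds are in Section \ref{sec4}. Section \ref{sec5} gives three examples that establish sharpness, and Section \ref{sec6} discusses what remains open. The Appendix contains the proofs.

\section{Model misspecification and the Bayesian principle}\label{sec2}

\subsection{Working models}\label{sec2.1}

Let $y$ be the observed value of a random vector $Y\in\R^n$ with finite second moments. Its components need not be independent. A model $\fM\subset\{1,\dots,p\}$ of size $d$ has a deterministic design matrix $X=(x_1,\dots,x_n)^T$, which we assume to have rank $d$. Up to a term free of $\beta$ and $\fM$, the quasi-log-likelihood is
\[
\ell_n(y,\beta)=\sum_{i=1}^n\{y_i\theta_i-b(\theta_i)\},\qquad \theta_i=x_i^T\beta .
\]
Here $b$ is the cumulant function of a nondegenerate regular exponential family. It is analytic with $b''>0$ on an open interval $\Theta$ and equals $+\infty$ elsewhere. Quantities involving derivatives of $b$ are considered only where all $\theta_i\in\Theta$.

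The QMLE $\hb_n$ maximizes $\ell_n(y,\cdot)$. The best parameter in the Kullback--Leibler sense, $\beta_{n,0}$, solves $\sum_i x_i\{EY_i-b'(\theta_i)\}=0$. The working and true covariance matrices of the score are
\[
A_n(\beta)=\sum_{i=1}^n b''(\theta_i)x_ix_i^T,\qquad B_n=X^T\cov(Y)X .
\]
We write $\|\cdot\|$ for the Euclidean and operator norms, and $|\cdot|$ for the determinant of a matrix.

\subsection{Bayesian principle}\label{sec2.2}

Give $\fM$ prior probability $\alpha_\fM$ and give $\beta$ a prior density $\pi$. The Bayesian principle maximizes
\[
S(y,\fM)=\log\alpha_\fM+\log\int\exp\{\ell_n(y,\beta)\}\pi(\beta)\,d\beta
\]
over the candidate models. We write
\begin{equation}\label{prior}
\pi(\beta)=|n^{-1}B_n|^{1/2}\rho(\beta)\exp(-\beta^T\Lambda\beta/2),
\end{equation}
where $\Lambda\succeq0$ and $\rho$ is bounded. Constant $\rho$ gives Gaussian priors. When $\Lambda=0$, $\rho$ is the prior density of the standardized parameter $(n^{-1}B_n)^{1/2}\beta$. This is the convention of Demirkaya et al.\ (2022). It is also how the theorem of Lv and Liu (2014) must be read, since $B_n$ enters $S$ in no other way. Put
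\[
Q(\beta)=A_n(\beta)+\Lambda,\qquad H_n(\beta)=Q(\beta)^{-1}B_n,\qquad Q_n=Q(\beta_{n,0}),\qquad H_n=H_n(\beta_{n,0}).
\]
For fixed $d$ and $\Lambda=0$, Theorem 1 of Lv and Liu (2014) states that, with probability tending to one,
\begin{equation}\label{LL}
S(y,\fM)=\ell_n(y,\hb_n)-\frac{\log n}{2}d+\frac12\log|H_n|+\log\alpha_\fM+\frac{\log(2\pi)}2d+\log c_n+o(1),
\end{equation}
where $c_n$ lies between a local lower bound and a global upper bound for $\rho$.

\section{Asymptotic expansions in nearly linear dimension}\label{sec3}

\subsection{Higher-order penalties}\label{sec3.1}

Let $K(\beta)=XQ(\beta)^{-1}X^T$ and $T_1(\beta)=-\frac12\log|Q(\beta)|$. The further terms are sums over graphs, in which loops and multiple edges are allowed. The \emph{rank} of a connected graph is the number of edges minus the number of vertices plus one. A \emph{bridge} is an edge whose removal disconnects the graph. For $l\ge2$, let $\mathcal G_l$ be the set of isomorphism classes of connected bridgeless graphs of rank $l$ with all degrees at least three. Such graphs have at most $2l-2$ vertices, so $\mathcal G_l$ is finite. Define
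\begin{equation}\label{Tl}
T_l(\beta)=\sum_{\mathsf g\in\mathcal G_l}\frac1{\#\mathrm{Aut}(\mathsf g)}\sum_{(i_v)}\ \prod_{\text{vertices }v}\bigl\{-b^{(\deg v)}(\theta_{i_v})\bigr\}\prod_{\text{edges }vv'}K_{i_vi_{v'}}(\beta).
\end{equation}
Each index $i_v$ runs over $1,\dots,n$, and automorphisms act on half-edges. For example,
\[
T_2=-\frac18\sum_i b^{(4)}(\theta_i)K_{ii}^2+\frac1{12}\sum_{i,j}b'''(\theta_i)b'''(\theta_j)K_{ij}^3 .
\]
The classical Laplace series contains the graphs with bridges as well. We omit them, and instead maximize
\[
\Phi_L(\beta)=\ell_n(y,\beta)-\frac12\beta^T\Lambda\beta+\frac{\log(2\pi)}2d+\sum_{l=1}^LT_l(\beta)
\]
over $\beta$. For a stationary point $\tb_L$ of $\Phi_L$, the remainder is
\[
R_L=\log Z-\Phi_L(\tb_L),\qquad Z=\int\exp\{\ell_n(y,\beta)-\beta^T\Lambda\beta/2\}\,d\beta .
\]

To measure leverage, fix for each $\theta\in\Theta$ a radius $r(\theta)>0$ such that $(\theta-r(\theta),\theta+r(\theta))\subset\Theta$ and $b$ has a holomorphic extension satisfying
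\begin{equation}\label{radius}
|b''(\theta+\zeta)-b''(\theta)|\le b''(\theta)/2\qquad(\zeta\in\mathbb C,\ |\zeta|<r(\theta)).
\end{equation}
Such radii always exist. For logistic and Poisson regression one can take $r\equiv1/3$; see Appendix \ref{secB}. The \emph{scaled leverages} are
\[
h_i(\beta)=K_{ii}(\beta)/r(\theta_i)^2,\qquad h(\beta)=\max_ih_i(\beta),
\]
and their values at $\beta_{n,0}$ are denoted by $h_{n,i}$ and $h_n$. Throughout, $C_0=4000$ and $L^*=\lceil3\log n\rceil$. We have not tried to optimize constants.

\subsection{Generalized BIC of order $L$}\label{sec3.2}

Let $N_n(\delta)=\{\beta:\|Q_n^{1/2}(\beta-\beta_{n,0})\|\le\delta\}$. The quantities $c$, $c_1$, $c_2$ and $\delta_n$ below come from the conditions in Section \ref{sec4.1}.

\begin{theorem}\label{thm1}
Assume Conditions \ref{cond1}--\ref{cond3} and put $C_1=C_0/c^2$. Let $L=L_n\ge1$ satisfy $C_1Lh_n\le1/2$ and
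\[
\epsilon_n:=d(C_1Lh_n)^L+6d\sum_{i=1}^n\exp\{-1/(C_1h_{n,i})\}\to0 .
\]
Then, with probability tending to one, $\Phi_L$ has a unique stationary point $\tb_L$ in $N_n(\delta_n)$, which is its maximizer there, and
\begin{align}
S(y,\fM)={}&\ell_n(y,\tb_L)-\frac12\tb_L^T\Lambda\tb_L-\frac{\log n}2d+\frac12\log|H_n(\tb_L)|+\sum_{l=2}^LT_l(\tb_L)\nonumber\\
&+\log\alpha_\fM+\frac{\log(2\pi)}2d+\log c_n+o(1),\label{main}
\end{align}
where $c_n\in[c_1,c_2]$. If $\rho$ is constant, then $c_n=\rho$ and the last term is at most $\epsilon_n$ in absolute value. The requirements on $L$ hold for large $n$ in each of the following cases:
\begin{itemize}
\item[a)] $L$ is fixed, $h_n=O(d/n)$ and $d=o(n^{L/(L+1)})$;
\item[b)] $L=L^*$ and $h_n\le1/(eC_1L^*)$, in which case $\epsilon_n\le1/n$.
\end{itemize}
\end{theorem}

For $L=1$ and $\Lambda=0$, (\ref{main}) is (\ref{LL}) with the likelihood and the covariance contrast matrix evaluated at a common optimized point. When $h_n=O(d/n)$, case b) covers all $d$ up to a small multiple of $n/\log n$. The term $\log\alpha_\fM$ is exact, so any prior on the models can be inserted.

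\begin{definition}
For the prior $N(0,\Lambda^{-1})$, the generalized BIC of order $L$ is
\[
\mathrm{GBIC}_L(y,\fM)=-2\ell_n(y,\tb_L)+\tb_L^T\Lambda\tb_L+\log|\Lambda^{-1}Q(\tb_L)|-2\sum_{l=2}^LT_l(\tb_L).
\]
\end{definition}

With this prior, $S=\log\alpha_\fM-\mathrm{GBIC}_L/2+R_L$. Given $\Lambda$, the criterion involves no unknown quantity. For $\Lambda=n^{-1}B_n$, its third term is the GBIC penalty $(\log n)d-\log|H_n(\tb_L)|$.

\subsection{Bayes factors of nested models}\label{sec3.3}

Model selection uses only differences of $S$, and these are approximated better than $S$ itself. Let $\fM^-$ be obtained from $\fM$ by deleting $k$ covariates, where $1\le k<d$. Identify its parameter space with the corresponding subspace $\cV\subset\R^d$, and use for it the corresponding submatrix of $\Lambda$. A superscript minus marks its quantities. The error of $\mathrm{GBIC}_L$ for the log Bayes factor is then $R_L-R_L^-$. The next bound is deterministic.

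\begin{theorem}\label{thm2}
Let $n\ge8$ and $1\le L<L^*$. Let $N\subset\R^d$ be a convex set on which $h(\beta)\le h\le1/(eC_0L^*)$. Suppose that $\Phi_L$ and $\Phi_{L^*}$ have stationary points in $N$, and that $\Phi_L^-$ and $\Phi^-_{L^*}$ have stationary points in $N\cap\cV$. Put
\[
\Delta=\Phi_L(\tb_L)-\Phi_L(\tb_L^-),\qquad \gamma_L=L!\,(208h)^L,\qquad \xi=20\gamma_L(dh)^{1/2}.
\]
Then $\Delta\ge0$ and
\begin{equation}\label{BF}
|R_L-R_L^-|\le\gamma_L(k+\Delta)+2\xi\Delta^{1/2}+2\xi^2+2/n .
\end{equation}
\end{theorem}

The quantity $2\Delta$ is a penalized likelihood ratio statistic. For fixed $L$ and $h\asymp d/n$, we have $\xi^2\asymp d^{2L+2}/n^{2L+1}$. Hence the right side of (\ref{BF}) is $o(k+\Delta)$ whenever
\[
d=o\bigl(n^{(2L+1)/(2L+2)}\bigr).
\]
In particular, $\mathrm{GBIC}_1$, which uses only two derivatives of $b$, gives the posterior odds to within a factor $1+o(1)$ when $d=o(n^{3/4})$ and $k+\Delta$ is bounded.

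The stationary points required in Theorem \ref{thm2} exist for every $y$, with $N=\R^d$, in the setting of Proposition \ref{prop2}a) below. In case b) of Theorem \ref{thm1}, if $\beta_{n,0}\in\cV$, they exist in $N=N_n(\delta_n)$ with probability tending to one, because $\fM^-$ then inherits Conditions \ref{cond1} and \ref{cond2}.

\section{Technical conditions and results}\label{sec4}

\subsection{Technical conditions}\label{sec4.1}

\begin{condition}\label{cond1}
$B_n$ is positive definite and $\beta_{n,0}$ exists.
\end{condition}

\begin{condition}\label{cond2}
There are a constant $c\in(0,1]$ and a sequence $\delta_n$ with $d+\tr(H_n)+\beta_{n,0}^T\Lambda\beta_{n,0}=o(\delta_n^2)$ such that, for all $\beta\in N_n(\delta_n)$ and all $i$,
\[
x_i^T\beta\in\Theta,\qquad Q(\beta)\succeq cQ_n,\qquad r(x_i^T\beta)^2\ge c\,r(x_i^T\beta_{n,0})^2 .
\]
\end{condition}

\begin{condition}\label{cond3}
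In (\ref{prior}), $\rho\le c_2$ on $\R^d$ and $\rho\ge c_1>0$ on $N_n(2\delta_n)$, where $c_1$ and $c_2$ may depend on $n$.
\end{condition}

Condition \ref{cond2} is the counterpart of the curvature bound in Condition 2 of Lv and Liu (2014), and Condition \ref{cond3} is the counterpart of their assumption on the prior. We do not ask the Hessian to be nearly constant on $N_n(\delta_n)$; the leverage bound takes the place of that requirement. For fixed $d$, $\Lambda=0$ and constant $r$, our Condition \ref{cond2} follows from their Conditions 2 and 5, and their Condition 4 then gives $\epsilon_n\to0$ with $L=1$.

\subsection{Finite-sample properties of the expansion}\label{sec4.2}

The following two results make no assumption on how $y$ was generated. The first bounds the individual terms and the second bounds the remainder.

\begin{proposition}\label{prop1}
Let $h\ge h(\beta)$ and $\gamma_l=l!\,(208h)^l$. For all $l\ge1$ and $v\in\R^d$,
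\[
|v^T\nabla T_l(\beta)|\le10\gamma_{l-1}(dh)^{1/2}\{v^TQ(\beta)v\}^{1/2},\qquad |v^T\nabla^2T_l(\beta)v|\le\tfrac14\gamma_l\,v^TQ(\beta)v .
\]
In particular, $\nabla^2\Phi_L(\beta)\preceq-Q(\beta)/2$ if $C_0Lh\le1/2$. If $\beta\in\cV$, then also $|T_{l+1}(\beta)-T_{l+1}^-(\beta)|\le k\gamma_l/2$.
\end{proposition}

\begin{theorem}\label{thm3}
Let $L\ge1$ and let $\tb_L$ be any stationary point of $\Phi_L$. Write $h_i=h_i(\tb_L)$, $h=\max_ih_i$ and $\tau=\sum_i\exp\{-1/(C_0h_i)\}$. If $C_0Lh\le1/2$ and $\epsilon:=d(C_0Lh)^L+6d\tau\le1/8$, then $Z<\infty$ and
\[
|R_L|\le\epsilon .
\]
Moreover, the probability measure $\nu$ with density $Z^{-1}\exp\{\ell_n(y,\beta)-\beta^T\Lambda\beta/2\}$ satisfies
\begin{equation}\label{tail}
\nu\bigl\{\|Q(\tb_L)^{1/2}(\beta-\tb_L)\|>x\bigr\}\le3\tau+12d/x^2\qquad(x>0).
\end{equation}
\end{theorem}

If $n\ge8$, $L=L^*$ and $h\le1/(eC_0L^*)$, then $d\le n$ gives $\epsilon\le n^{-2}+6n^{2-3e}\le1/n$. Thus
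\begin{equation}\label{star}
|R_{L^*}|\le1/n .
\end{equation}

We next verify the hypotheses in two common situations.

\begin{proposition}\label{prop2}
Suppose that $\Theta=\R$ and $r\equiv r_0$ is constant, and let $a>0$ be a constant.
\begin{itemize}
\item[a)] Suppose that $b''\ge a$, and put $\bar h=\max_ix_i^T(X^TX)^{-1}x_i/(ar_0^2)$. Then $h(\beta)\le\bar h$ on $\R^d$. If $C_0L\bar h\le1/2$, then $\Phi_L$ has a unique stationary point for every $y$.
\item[b)] Suppose that $d=o(n)$, $\max_i\|x_i\|^2\le d/a$ and $\|X^TX\|\le n/a$, and that for each unit vector $v$ at least $an$ rows satisfy $|x_i^Tv|\ge a$. Suppose also that $\|\beta_{n,0}\|$, $\max_ib''(x_i^T\beta_{n,0})$, $\|\cov(Y)\|$ and $\|\Lambda\|/d$ are bounded. Then Condition \ref{cond2} holds with $\delta_n=(nd)^{1/4}$, and $h_n=O(d/n)$.
\end{itemize}
\end{proposition}

In case a), the bound (\ref{star}) holds for all responses and all candidate models with $\bar h\le1/(eC_0L^*)$ at once, however large $p$ is. Under Gaussian priors, $\mathrm{GBIC}_{L^*}$ therefore gives every posterior probability in such a collection of models to within a factor $1+O(1/n)$. Case b) covers logistic and Poisson regression. It does not require the rows to be nearly orthogonal, and rows may be repeated.

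\section{Examples}\label{sec5}

In all three examples $\Lambda=0$ and the ordinary leverages are at most $2d/n$.

\subsection{Sharpness of the remainder}

Take exponential responses, so that $b(\theta)=-\log(-\theta)$, and let $r(\theta)=|\theta|/6$. Let $X$ be the one-way layout with $d$ groups of size $m=n/d$, and let all $y_i>0$. Then $h_i(\beta)=36/m$ for all $i$ and $\beta$.

\begin{proposition}\label{prop3}
For each fixed $L$, $R_L\sim a_Ld\,m^{-L}$ as $m\to\infty$, where $a_L\neq0$. There are absolute constants $c_3>0$ and $m_0$ such that, for all $m\ge m_0$ and all odd $L$,
\[
|R_L|\ge d(c_3j/m)^j,\qquad j=\min(L,m).
\]
\end{proposition}

So the term $d(C_0Lh)^L$ in Theorem \ref{thm3} is optimal up to the value of $C_0$. Since $(c_3j/m)^j\ge\exp\{-m/(ec_3)\}$, every odd order has $|R_L|\ge1$ when $m_0\le n/d\le ec_3\log d$. In this sense the expansion cannot go beyond dimension $n/\log n$.

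\subsection{Failure of expansions at the QMLE}

Let $q\ge4$ be even, and define
\[
b_1(\theta)=\frac{\theta^2}2+\log\Bigl(\frac{2+e^\theta}3\Bigr)^q,\qquad
b_2(\theta)=\frac{\theta^2}2+\log\Bigl\{\Bigl(\frac{2+e^\theta}3\Bigr)^q+\Bigl(\frac{e^\theta-1}3\Bigr)^q\Bigr\}.
\]
Each is the cumulant function of a standard normal variable plus an independent variable on $\{0,\dots,q\}$. Their derivatives at zero agree up to order $q-1$. The design has $d=J+1$ blocks of even size $m$. In block $0$, $\theta_i=J^{1/2}\beta_0$. In block $j\ge1$, $\theta_i=\beta_0+\beta_j$ for half of the rows and $\theta_i=\beta_0-\beta_j$ for the other half. Let all $y_i=q/3$, so that $\hb_n=0$ for both families.

\begin{proposition}\label{prop4}
Both families satisfy the assumptions on $b$ and $r$ in Proposition \ref{prop2}a). If $J\ge m^2$ and $m$ is large, their integrals satisfy $\log Z_1-\log Z_2\ge c_4n/d$, where $c_4>0$ depends only on $q$.
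\end{proposition}

Any formula that uses only $X$, $y$ and the derivatives of $b$ of order less than $q$ at the fitted predictors gives the same value for both families. For one of them its error therefore diverges when $n^{2/3}+1\le d=o(n)$. Since $q$ is arbitrary, this applies to the Laplace series of every fixed order. In particular, the tensor norm assumption of Katsevich and Katsevich (2026) cannot be replaced by a leverage bound.

\subsection{Sharpness for Bayes factors}

Take Poisson regression with the preceding design but without block $0$, so that $n=Jm$ and $d=J+1$. Let $\fM^-$ be the submodel $\beta_0=0$. Choose responses whose sums over the two halves of each block agree and whose total is $n+J/2+O(1)$.

\begin{proposition}\label{prop5}
If $m\to\infty$ and $d^4/n^3\to\omega\in(0,\infty)$, then the hypotheses of Theorem \ref{thm2} hold for large $n$ with $L=k=1$, $h\asymp d/n$ and $\Delta\to0$, and $R_1-R_1^-\to\omega/128$.
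\end{proposition}

Thus $n^{3/4}$ is the exact threshold for Bayes factors computed from $\mathrm{GBIC}_1$.

\section{Discussions}\label{sec6}

Once the penalty is optimized together with the likelihood, the accuracy of the generalized BIC is governed by the leverages. Misspecification plays no part in Theorems \ref{thm2} and \ref{thm3}. It enters Theorem \ref{thm1} through the location of the fit and the scale of the prior.

The criteria of orders one and two are simple to evaluate. Direct evaluation of (\ref{Tl}) at order $L^*$ takes $n^{O(\log n)}$ operations, and our constants are large, so the result at dimension $n/\log n$ is mainly of theoretical interest. Proposition \ref{prop3} limits this particular series only. We do not know whether some other explicit formula has vanishing error for every design whose leverages lie below a small constant. Nonconcave working likelihoods and the estimation of $B_n$ in this range of dimensions are also not treated here.

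\appendix
\section{Proofs}\label{secA}

Besides standard facts on convexity, we use three known inequalities.
\begin{itemize}
\item[(G)] Grothendieck's inequality (see Pisier, 2012). Suppose that a complex matrix $(a_{jk})$ satisfies $|\sum a_{jk}\omega_j\omega_k'|\le1$ for all complex scalars $\omega_j,\omega'_k$ of modulus at most one. Then $|\sum a_{jk}\,p_j^Tp_k'|\le2\max_j\|p_j\|\max_k\|p_k'\|$ for all complex vectors $p_j,p_k'$.
\item[(BL)] A density proportional to $e^{-\psi}$ with $\nabla^2\psi\succeq aI$, $a>0$, has covariance matrix at most $a^{-1}I$ (Brascamp and Lieb, 1976).
\item[(LS)] If $\nu$ is a log-concave probability measure and $\mathcal C$ is a convex set symmetric about the origin, then $1-\nu(t\mathcal C)\le\{1-\nu(\mathcal C)\}^{(t+1)/2}$ for $t\ge1$ (Lov\'asz and Simonovits, 1993; see inequality (2) of Fradelizi, 2009).
\end{itemize}
Rows with $x_i=0$ contribute only constants, so we may discard them.

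\subsection{Proof of Proposition \ref{prop1}}\label{secA.1}

Fix a point $\beta^\circ$ with predictors $\theta_i^\circ$. Put $Q=Q(\beta^\circ)$, $r_i=r(\theta_i^\circ)$ and $h_i=h_i(\beta^\circ)\le h$, and define
\[
z=Q^{1/2}(\beta-\beta^\circ),\qquad u_i=Q^{-1/2}x_i/r_i,\qquad f_i(s)=b(\theta_i^\circ+r_is),\qquad w_i=f_i''(0).
\]
Let $U$ have rows $u_i^T$. Then
\begin{equation}\label{frame}
\|u_i\|^2=h_i,\qquad\sum_iw_iu_iu_i^T\preceq I,\qquad\sum_iw_ih_i\le d .
\end{equation}
For $s\in\mathbb C^n$ with $\|s\|_\infty<1$, let $\delta=1-\|s\|_\infty$. By (\ref{radius}) and Cauchy's estimate, $|f_i''(s_i)-w_i|\le w_i/2$ and $|f_i'''(s_i)|\le w_i/(2\delta)$.

For $t\ge0$ and a real matrix $E\succeq0$, set
\[
M=(1+t)I+E+\sum_i\{f_i''(s_i)-w_i\}u_iu_i^T,\qquad G=M^{-1},\qquad\sigma=(t+1/2)^{-1}.
\]
By (\ref{frame}) and the Cauchy--Schwarz inequality, the sum in $M$ has norm at most $1/2$. Hence $M$ has Hermitian part at least $(t+1/2)I$, and $\|G\|\le\sigma\le2$.

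Let $\phi_1(t,s)=-\frac12\tr\log M$. For $l\ge2$, let $\phi_l(t,s)$ be the sum (\ref{Tl}) with vertex factors $-f_i^{(\deg v)}(s_i)$ and edge factors $u_i^TGu_j$. These functions are holomorphic in $s$. The powers of $r_i$ cancel, so for $E=0$,
\begin{equation}\label{link}
\phi_1(0,Uz)=T_1(\beta)+\tfrac12\log|Q|,\qquad\phi_l(0,Uz)=T_l(\beta)\quad(l\ge2).
\end{equation}
Write $\partial_i=\partial/\partial s_i$ and $P_l=\sum_{i,j}(\partial_i\partial_j\phi_l)u_iu_j^T$. The symbol $\sum_{(l)}$ denotes the sum over all compositions $l=l_1+\dots+l_q$ into $q\ge1$ positive parts.

The first lemma is the classical graphical form of Wetterich's equation.

\begin{lemma}\label{lem1}
For $l\ge1$, the derivative of $\phi_{l+1}$ with respect to $E$ in a symmetric direction $\dot E$ is
\begin{equation}\label{flow}
-\frac12\sum_{(l)}\tr(\dot E\,GP_{l_1}G\cdots P_{l_q}G).
\end{equation}
In particular, $\partial_t\phi_{l+1}$ is given by (\ref{flow}) with $\dot E=I$.
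\end{lemma}

\begin{proof}
Regard a graph as a set of half-edges, grouped into vertices and paired into edges. Consider a sum over graphs with weights $1/\#\mathrm{Aut}$, followed by a sum over a marked vertex, edge or oriented edge. By the orbit-stabilizer formula, it equals the sum over marked graphs with weights $1/\#\mathrm{Aut}$, where automorphisms must fix the mark.

The derivative $\partial_i$ turns a vertex factor $-f_j^{(a)}$ into $-f_i^{(a+1)}1\{j=i\}$. It turns an edge factor $u_j^TGu_{j'}$ into $(u_j^TGu_i)(-f_i''')(u_i^TGu_{j'})$. Thus it attaches a \emph{leg}, that is, a labelled unpaired half-edge, to an old vertex or to a new vertex in the middle of an edge, and fixes the index of that vertex at $i$. In rank $l\ge2$, this operation is inverted by deleting the leg and suppressing its vertex if the degree drops to two. Therefore $\partial_i\partial_j\phi_l$ is the weighted sum over connected bridgeless graphs of rank $l$ with two legs and all degrees at least three, legs included. The same holds for $l=1$, because
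\[
\partial_i\partial_j\phi_1=-\tfrac12f_i^{(4)}u_i^TGu_i\,1\{i=j\}+\tfrac12f_i'''f_j'''(u_i^TGu_j)^2 .
\]

Differentiating $\phi_{l+1}$ in $E$ marks an edge and replaces $G$ on it by $-G\dot EG$. Orient this edge, at the cost of a factor $1/2$, and cut it into two legs. The resulting graph is connected and has rank $l$. Each of its bridges separates the two legs, for otherwise it would have been a bridge before the cut. The graph is therefore a chain of $q\ge1$ bridgeless graphs with two legs each. Every member of the chain has positive rank, since there are no vertices of degree two. Conversely, closing any such chain gives a graph in $\mathcal G_{l+1}$ with a marked oriented edge. The automorphism group of this marked graph is the product of those of the members. Summing over the chains gives (\ref{flow}).
\end{proof}

\begin{lemma}\label{lem2}
Let $v_i=w_ih_i/h\le w_i$, $\eta=104h\sigma/\delta^2$ and $p_l=l!\,\eta^l/4$. For all $l\ge1$, $t\ge0$, $E\succeq0$ and $\|s\|_\infty<1$,
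\begin{equation}\label{grad}
|\partial_i\phi_l|\le\frac{(l-1)!}{8e}\,v_i\delta\eta^l
\end{equation}
and
\begin{equation}\label{hess}
\sum_j|\partial_i\partial_j\phi_l|\le v_ip_l,\qquad\|P_l\|\le p_l .
\end{equation}
\end{lemma}

\begin{proof}
We use Nagumo's form of Cauchy's estimate. If $g$ is holomorphic on the polydisc and $|g|\le\delta^{-a}$ with $a\ge1$, then a circle of radius $\delta/(a+1)$ gives
\begin{equation}\label{nagumo}
\Bigl|\sum_j\omega_j\partial_jg\Bigr|\le e(a+1)\delta^{-a-1}\qquad(\|\omega\|_\infty\le1).
\end{equation}

Suppose that (\ref{grad}) holds for some $l$. Applying (\ref{nagumo}) to $\partial_i\phi_l$ with $a=2l-1$ gives the first bound in (\ref{hess}). By symmetry of the Hessian and the Cauchy--Schwarz inequality, for $x,x'\in\mathbb C^d$,
\[
|x^TP_lx'|\le p_l\Bigl(\sum_iv_i|u_i^Tx|^2\Bigr)^{1/2}\Bigl(\sum_jv_j|u_j^Tx'|^2\Bigr)^{1/2}\le p_l\|x\|\|x'\| .
\]
This is the second bound. Another application of (\ref{nagumo}), with $a=2l$, gives
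\[
\Bigl|\sum_{j,j'}\omega_j\omega'_{j'}\partial_j\partial_{j'}\partial_i\phi_l\Bigr|\le e(2l+1)v_ip_l/\delta\qquad(\|\omega\|_\infty,\|\omega'\|_\infty\le1).
\]
For a complex $d\times d$ matrix $\Omega$, apply (G) to the vectors $\Omega u_j$ and $u_{j'}$. Since $hv_i=w_ih_i$, we obtain
\begin{equation}\label{groth}
|\tr(\Omega\,\partial_iP_l)|\le6el\,(w_ih_i/\delta)\,p_l\|\Omega\| .
\end{equation}

It remains to prove (\ref{grad}), which we do by induction. For $l=1$ it follows from $|\partial_i\phi_1|=|f_i'''u_i^TGu_i|/2\le w_ih_i\sigma/(4\delta)$. For the inductive step we need
\begin{equation}\label{comp}
e_l:=\sum_{(l)}\prod_{j=1}^q\frac{l_j!}2\le l! .
\end{equation}
This too follows by induction: splitting off the first part gives
\[
e_l=\frac{l!}2+\sum_{j=1}^{l-1}\frac{j!}2e_{l-j}\le\frac{l!}2\Bigl\{1+\sum_{j=1}^{l-1}\binom lj^{-1}\Bigr\}\le l! .
\]

Assume (\ref{grad}) up to order $l$, and apply $\partial_i$ to $\tr(GP_{l_1}\cdots P_{l_q}G)$. Put $\Upsilon=(w_ih_i/\delta)\sigma^{q+1}\prod_jp_{l_j}$. Since $\partial_iG=-f_i'''Gu_iu_i^TG$ and $\sigma\le2$, each of the $q+1\le2l$ factors $G$ contributes at most $\Upsilon$. By (\ref{groth}), the factor $P_{l_j}$ contributes at most $6el_j\Upsilon$. The total is at most $19l\Upsilon$. Also $\sigma^{q+1}\prod_jp_{l_j}\le\frac12\sigma^2\eta^l\prod_j(l_j!/2)$. Lemma \ref{lem1} and (\ref{comp}) now yield
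\[
|\partial_t\partial_i\phi_{l+1}|\le\frac{19}4\,l\cdot l!\,\frac{w_ih_i}\delta\,\sigma^2\eta^l .
\]
The function $\partial_i\phi_{l+1}$ is a polynomial in the entries of $G$ without constant term, so it tends to zero as $t\to\infty$. The integral of $\sigma^2\eta^l$ over $[t,\infty)$ is $\sigma\eta^l/(l+1)$. Hence
\[
|\partial_i\phi_{l+1}|\le\frac{19}4\,l!\,\frac{w_ih_i}\delta\,\sigma\eta^l=\frac{19}{416}\,l!\,v_i\delta\eta^{l+1}.
\]
As $19/416<1/(8e)$, the induction is complete.
\end{proof}

Now take $t=0$ and $s=0$, so that $\eta=208h$. With $E=0$, the Hessian bound of Proposition \ref{prop1} follows from (\ref{link}) and (\ref{hess}). By (\ref{frame}) and (\ref{grad}),
\[
\Bigl|\sum_i(\partial_i\phi_l)u_i^Tz\Bigr|\le\frac{(l-1)!}{8e}\eta^l\Bigl(\sum_i\frac{v_i^2}{w_i}\Bigr)^{1/2}\|z\|\le\frac{208}{8e}\gamma_{l-1}(dh)^{1/2}\|z\|,
\]
which gives the gradient bound. If $C_0Lh\le1/2$, then $\sum_{l=1}^L\gamma_l\le1$, so $\nabla^2\Phi_L\preceq-Q/2$.

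Finally, let $\beta^\circ\in\cV$, and let $\Pi$ be the orthogonal projection onto the orthogonal complement of $Q^{1/2}\cV$. It has rank $k$. For $E=a\Pi$ we have $G=(I+a\Pi)^{-1}$, which tends to $I-\Pi$ as $a\to\infty$. Moreover,
\begin{equation}\label{sub}
K^-=XQ^{-1/2}(I-\Pi)Q^{-1/2}X^T\preceq K .
\end{equation}
So $\phi_{l+1}$ moves from $T_{l+1}$ to $T_{l+1}^-$ as $a$ increases from $0$ to $\infty$. Since $\|G\|\le1$ and $G\Pi G=(1+a)^{-2}\Pi$, relations (\ref{flow}), (\ref{hess}) and (\ref{comp}) bound its derivative by $k\gamma_l/\{2(1+a)^2\}$. Integration completes the proof. \qed

\subsection{Proof of Theorem \ref{thm3}}

Use the notation of Section \ref{secA.1} with $\beta^\circ=\tb_L$ and $E=0$. Let
\[
\psi(z)=-\ell_n(y,\beta)+\tfrac12\beta^T\Lambda\beta+\tfrac12\log|Q| ,
\]
so that $Z=\int e^{-\psi}dz$. The function $\psi$ is convex, and it is the sum of a quadratic polynomial and $\sum_if_i(u_i^Tz)$. We first modify it outside the bounded polytope $\cP=\{z:\|Uz\|_\infty\le1/4\}$.

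Choose a smooth $\chi:\R\to[-1/2,1/2]$ with $\chi(s)=s$ on $[-1/4,1/4]$, $|\chi'|\le1$ and $|\chi''|\le16$. Let $\bar f_i$ agree with $f_i$ on $[-1/4,1/4]$ and satisfy $\bar f_i''=f_i''\circ\chi$. Let $\bar\psi$ be $\psi$ with each $f_i$ replaced by $\bar f_i$, and let $\bar Z=\int e^{-\bar\psi}dz$. From now on $M$, $G$ and $P_l$ are evaluated at $s=\chi(Uz)$, with $\chi$ applied componentwise. Then $\bar\psi=\psi$ on $\cP$, and $\nabla^2\bar\psi+tI=M$ has eigenvalues in $[t+1/2,t+3/2]$ everywhere.

\medskip\noindent 1) \emph{An exact equation.} Define
\[
W(t,\lambda)=\log\int e^{\lambda^Tx-\bar\psi(x)-t\|x\|^2/2}dx,\qquad\Gamma(t,z)=\sup_\lambda\{\lambda^Tz-W(t,\lambda)\}-t\|z\|^2/2 .
\]
The function $W(t,\cdot)$ is the everywhere finite cumulant function of an exponential family with support $\R^d$. So its gradient is a diffeomorphism of $\R^d$, and $\Gamma$ is smooth. The member of this family with mean $z$ has covariance $\nabla^2_\lambda W=(\nabla^2\Gamma+tI)^{-1}$, which is at most $\sigma I$ by (BL). With expectation under that member, the envelope theorem gives $\partial_t\Gamma=(E\|x\|^2-\|z\|^2)/2$. Thus
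\begin{equation}\label{wett}
\partial_t\Gamma=\tfrac12\tr(\nabla^2\Gamma+tI)^{-1},\qquad\nabla^2\Gamma\succeq I/2 .
\end{equation}

\medskip\noindent 2) \emph{An approximate solution.} Put
\[
F(t,z)=\bar\psi(z)-\frac d2\log(2\pi)-\sum_{l=1}^L\phi_l(t,\chi(Uz)).
\]
By (\ref{link}), $F(0,z)=-\Phi_L(\beta)$ on $\cP$. The Hessian in $z$ of $\phi_l(t,\chi(Uz))$ is
\[
\bar P_l=\sum_{i,j}\bigl[\chi'(u_i^Tz)\chi'(u_j^Tz)\,\partial_i\partial_j\phi_l+1\{i=j\}\chi''(u_i^Tz)\,\partial_i\phi_l\bigr]u_iu_j^T ,
\]
which equals $P_l$ on $\cP$. By Lemma \ref{lem2}, the $i$th absolute row sum of the bracketed array is at most $(1/4+2/e)v_il!\,\eta^l\le v_il!\,\eta^l$. Here $\eta\le832h$, because $\delta\ge1/2$. Put $\kappa=832Lh$, so that $4\kappa\le C_0Lh\le1/2$. The argument used for (\ref{hess}) gives $\|\bar P_l\|,\|P_l\|\le\kappa^l$ for $l\le L$. In particular, $\nabla^2F\succeq I/4$.

Set $\bar P_l=0$ for $l>L$. Lemma \ref{lem1} and the Neumann series give
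\begin{align*}
\partial_tF&=\tfrac12\tr G+\tfrac12\sum_{l=1}^{L-1}\sum_{(l)}\tr(GP_{l_1}\cdots P_{l_q}G),\\
\tfrac12\tr(\nabla^2F+tI)^{-1}&=\tfrac12\tr G+\tfrac12\sum_{l=1}^{\infty}\sum_{(l)}\tr(G\bar P_{l_1}\cdots\bar P_{l_q}G).
\end{align*}
There are $2^{l-1}$ compositions of $l$, and $\sigma^{q+1}\le2^{l-1}\sigma^2$. So in either line the terms of order $l$ contribute at most $d\sigma^2(4\kappa)^l/8$. On $\cP$ the terms of order $l<L$ coincide. The difference $\cR$ of the two left sides therefore satisfies
\begin{equation}\label{resid}
|\cR|\le\tfrac14d\sigma^2\bigl[(4\kappa)^L+1\{z\notin\cP\}\bigr].
\end{equation}

\medskip\noindent 3) \emph{Comparison.} Let $D=\Gamma-F$. A shift of variables shows that
\[
\Gamma(t,z)=\sup_\lambda\Bigl\{-\log\int e^{\lambda^Tx-\bar\psi(z+x)-t\|x\|^2/2}dx\Bigr\}.
\]
The quadratic upper and lower bounds on $\bar\psi(z+x)$ place $\Gamma-\bar\psi+\frac d2\log(2\pi)$ between $\frac d2\log(t+1/2)$ and $\frac d2\log(t+3/2)$. The function $-\phi_1$ lies in the same interval. For $l\ge2$, $\phi_l(t,\chi(Uz))$ is bounded and tends to zero uniformly in $z$ as $t\to\infty$. Hence $D$ is bounded and $\sup_z|D(t,z)|\to0$.

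Define
\[
\Sigma(t,z)=\int_0^1(tI+\nabla^2F+a\nabla^2D)^{-2}da,\qquad\cL=\partial_t+\tfrac12\tr(\Sigma\nabla^2).
\]
Then $0\preceq\Sigma\preceq(t+1/4)^{-2}I\preceq4\sigma^2I$, and (\ref{wett}) gives $\cL D=-\cR$. With $\lambda_i=1/(64h_i)$, let
\[
g(t,z)=\sum_i\exp(2\lambda_i^2h_i\sigma)\frac{\cosh(\lambda_iu_i^Tz)}{\cosh(\lambda_i/4)},\qquad\Psi=\tfrac14d\sigma\{(4\kappa)^L+g\}.
\]
Since $\partial_t\sigma=-\sigma^2$ and $u_i^T\Sigma u_i\le4\sigma^2h_i$, we have $\cL g\le0$. Also $g\ge1$ outside $\cP$. By (\ref{resid}), $\cL\Psi\le-|\cR|$.

For $a>0$ and either sign, the function $V=\pm D-\Psi-a\{\|z\|^2+(4d+1)\sigma\}$ satisfies $\cL V>0$. If $V$ had a positive supremum, it would attain it at some point of $[0,\infty)\times\R^d$. There $\partial_tV\le0$ and $\nabla^2V\preceq0$, a contradiction. Letting $a\to0$ gives $|D|\le\Psi$.

If $\|z\|\le2$, then $|u_i^Tz|\le2h^{1/2}\le1/24$. For such $z$,
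\[
g(0,z)\le2\sum_i\exp(4\lambda_i^2h_i-\lambda_i/8)=2\sum_i\exp\{-1/(1024h_i)\}\le2\tau ,
\]
and so
\[
|D(0,z)|\le\epsilon_1:=\tfrac12d(C_0Lh)^L+d\tau\le1/8 .
\]
Stationarity of $\tb_L$ gives $F(0,z)\ge F(0,0)+\|z\|^2/8$. Hence $\Gamma(0,z)>\Gamma(0,0)$ on the sphere $\|z\|=2$. The convex function $\Gamma(0,\cdot)$ therefore has its minimizer $\bar z$ inside this sphere, and its minimum is within $\epsilon_1$ of $F(0,0)$. By duality this minimum equals $-\log\bar Z$, and $\bar z$ is the mean of the measure $\bar\nu$ with density $e^{-\bar\psi}/\bar Z$. We have shown that
\begin{equation}\label{barZ}
|\log\bar Z-\Phi_L(\tb_L)|\le\epsilon_1,\qquad\|\bar z\|\le2 .
\end{equation}

\medskip\noindent 4) \emph{Removing the modification.} Since $\nabla^2_\lambda W(0,\cdot)\preceq2I$, Chernoff's bound gives
\[
\bar\nu\{|u_i^T(z-\bar z)|>1/24\}\le2\exp\{-1/(2304h_i)\}.
\]
As $|u_i^T\bar z|\le1/24$, it follows that $\bar\nu(\cP/3)\ge1-2\tau$. Note that $\tau\le1/48$.

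Let $\nu_*$ be the normalized restriction of $e^{-\psi}dz$ to a ball containing $\cP$, and put $p_*=\nu_*(\cP/3)$. By (LS) with $t=3$, $\nu_*(\cP)\ge p_*(2-p_*)$. Since $\psi=\bar\psi$ on $\cP$,
\[
2-p_*\le\frac{\nu_*(\cP)}{\nu_*(\cP/3)}=\frac{\bar\nu(\cP)}{\bar\nu(\cP/3)}\le\frac1{1-2\tau}\le1+3\tau .
\]
Letting the ball grow shows that $Z<\infty$ and $\nu(\cP)\ge1-3\tau$, where $\nu$ is now written in the variable $z$. Because $Z\nu(\cP)=\bar Z\bar\nu(\cP)$, we get $|\log(Z/\bar Z)|\le4\tau$. Together with (\ref{barZ}), this gives $|R_L|\le\epsilon$.

Finally, $E_{\bar\nu}\|z\|^2\le2d+4\le6d$, and $\nu(\|z\|>x)\le3\tau+2\bar\nu(\|z\|>x)$. Markov's inequality yields (\ref{tail}). \qed

\subsection{Proof of Theorem \ref{thm1}}

On $N_n(\delta_n)$, Condition \ref{cond2} gives $h_i(\beta)\le h_{n,i}/c^2$. By Proposition \ref{prop1}, $\nabla^2\Phi_L\preceq-cQ_n/2$ there. At the centre,
\[
\nabla\Phi_L(\beta_{n,0})=X^T(y-EY)-\Lambda\beta_{n,0}+\sum_{l=1}^L\nabla T_l(\beta_{n,0}).
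\]
Multiply by $Q_n^{-1/2}$. The first term then has expected squared norm $\tr(H_n)$. The second has squared norm at most $\beta_{n,0}^T\Lambda\beta_{n,0}$, and the third has norm at most $20(dh_n)^{1/2}$. Hence $\|Q_n^{-1/2}\nabla\Phi_L(\beta_{n,0})\|<c\delta_n/2$ with probability tending to one. On this event the radial derivative of $\Phi_L$ is negative on the boundary of $N_n(\delta_n)$. The maximizer $\tb_L$ is therefore interior, and by strict concavity it is the only stationary point in $N_n(\delta_n)$.

For large $n$, Theorem \ref{thm3} gives $|R_L|\le\epsilon_n$. By (\ref{prior}),
\[
S(y,\fM)=\log\alpha_\fM+\tfrac12\log|n^{-1}B_n|+\Phi_L(\tb_L)+R_L+\log E_\nu\rho .
\]
Outside $N_n(2\delta_n)$ we have $\|Q(\tb_L)^{1/2}(\beta-\tb_L)\|^2>c\delta_n^2$. By (\ref{tail}), that region has $\nu$-measure at most $\epsilon_n+12d/(c\delta_n^2)=o(1)$. Condition \ref{cond3} then gives $c_1\{1-o(1)\}\le E_\nu\rho\le c_2$. This proves (\ref{main}) with $c_n=\max(c_1,E_\nu\rho)$, as well as the statement for constant $\rho$.

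In case a), $dh_n^L\to0$ and $h_n=o(n^{-1/(L+1)})$, so both terms of $\epsilon_n$ vanish. Case b) is the calculation preceding (\ref{star}). \qed

\subsection{Proof of Theorem \ref{thm2}}

Let $\Xi=\Phi_{L^*}-\Phi_L$. Since $\gamma_{l+1}\le\gamma_l/2$ for $l<L^*$, Proposition \ref{prop1} gives, on $N$,
\[
|v^T\nabla\Xi|\le\xi(v^TQv)^{1/2},\qquad|v^T\nabla^2\Xi\,v|\le\tfrac14\gamma_Lv^TQv,\qquad\nabla^2\Phi_L,\ \nabla^2\Phi_{L^*}\preceq-Q/2 .
\]
For a vector $v$ with $\tb_L+v\in N$, write $q(a)=v^TQ(\tb_L+av)v$ for $0\le a\le1$.

First take $v=\tb_{L^*}-\tb_L$ and $\varphi(a)=\Phi_{L^*}(\tb_L+av)$. This function is concave and is largest at $a=1$. Stationarity of $\tb_L$ gives $\varphi'(a)\le\xi q(a)^{1/2}-\frac12\int_0^aq$. Hence
\[
0\le\varphi(1)-\varphi(0)\le2\int_0^1(1-a)\varphi'(a)\,da\le2\int_0^1\Bigl\{\xi(1-a)q^{1/2}-\tfrac14(1-a)^2q\Bigr\}da\le2\xi^2 .
\]
Together with (\ref{star}), this shows that $R_L-\Xi(\tb_L)$ lies in $[-1/n,\,2\xi^2+1/n]$. By (\ref{sub}), the leverages of the submodel are no larger, so $R_L^--\Xi^-(\tb_L^-)$ lies in the same interval. The last bound of Proposition \ref{prop1} gives $|\Xi(\tb_L^-)-\Xi^-(\tb_L^-)|\le k\gamma_L$. Therefore
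\[
|R_L-R_L^-|\le|\Xi(\tb_L)-\Xi(\tb_L^-)|+k\gamma_L+2\xi^2+2/n .
\]

Now take $v=\tb_L^--\tb_L$ and $\varphi(a)=\Xi(\tb_L+av)$. Taylor's formula for $\Phi_L$ gives $0\le\int_0^1(1-a)q\,da\le2\Delta$. By integration by parts and the Cauchy--Schwarz inequality,
\[
|\varphi(1)-\varphi(0)|=\Bigl|\int_0^1\{2(1-a)\varphi'+a(1-a)\varphi''\}\,da\Bigr|\le2\xi\Delta^{1/2}+\gamma_L\Delta/2 .
\]
This proves (\ref{BF}). \qed

\subsection{Proof of Proposition \ref{prop2}}

a) We have $Q(\beta)\succeq aX^TX$, which gives $h(\beta)\le\bar h$. By Proposition \ref{prop1}, $\Phi_L$ is then strongly concave on $\R^d$.

b) Fix $\varrho>0$ and let $\|\beta\|\le\varrho$. Since $\|X\beta\|^2\le n\varrho^2/a$, at most $an/2$ rows have $|x_i^T\beta|>2\varrho/a$. For each unit vector $v$, at least $an/2$ of the other rows have $|x_i^Tv|\ge a$. Thus
\[
A_n(\beta)\succeq\tfrac12a^3n\min_{|\theta|\le2\varrho/a}b''(\theta)\,I .
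\]
The assumptions also give $\|Q_n\|=O(n)$ and $\|B_n\|=O(n)$. So all eigenvalues of $Q_n$ are of order $n$. It follows that $h_n=O(d/n)$, that $\tr(H_n)+\beta_{n,0}^T\Lambda\beta_{n,0}=O(d)=o(\delta_n^2)$, and that $N_n(\delta_n)$ has diameter $o(1)$. The displayed bound then gives Condition \ref{cond2}. \qed

\subsection{Proof of Proposition \ref{prop3}}

The matrix $K$ is block diagonal, with entries $\theta_i^2/m$ within a group, and $b^{(j)}(\theta)=(j-1)!\,|\theta|^{-j}$. So (\ref{Tl}) gives $T_{l+1}=a_ld\,m^{-l}$ for $l\ge1$, with absolute constants $a_l$. A group with response total $t$ contributes the factor $m!/t^{m+1}$ to $Z$, and its parameter in $\tb_L$ is $-(m+1)/t$. Direct substitution and Binet's formula for $\log m!$ give
\[
\frac{R_L}d=1-(m+1)\log\Bigl(1+\frac1m\Bigr)+\frac1\pi\int_0^\infty\frac m{m^2+u^2}\log\frac1{1-e^{-2\pi u}}\,du-\sum_{l=1}^{L-1}a_lm^{-l}.
\]
The first two terms together equal $\sum_{l\ge1}(-1)^lm^{-l}/\{l(l+1)\}$, and the integral has Stirling's series as its asymptotic expansion. By Theorem \ref{thm3} with $d=1$, the right side is $O(m^{-L})$ for each fixed $L$. Hence
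\[
a_l=\frac{\mathcal B_{l+1}+(-1)^l}{l(l+1)},
\]
where the $\mathcal B_j$ are the Bernoulli numbers. For $j\ge2$, $\mathcal B_j$ is either zero or not an integer, so $a_l\ne0$. This proves the first statement.

For odd $L$, expand $(1+u^2/m^2)^{-1}$ to $(L-1)/2$ terms with its exact remainder. This gives
\[
\frac{|R_L|}d\ge\frac1\pi\int_0^\infty\Bigl(\frac um\Bigr)^{L-1}\frac{m\,e^{-2\pi u}}{m^2+u^2}\,du-m^{-L}.
\]
If $L\le m$, the range $L/2\le u\le L$ contributes at least $(2\pi)^{-1}\{e^{-2\pi}L/(2m)\}^L$. This exceeds $2m^{-L}$ once $L$ is larger than an absolute constant, and the finitely many smaller $L$ are covered by the first statement. If $L>m$, the range $m\le u\le2m$ contributes at least $e^{-4\pi m}/(5\pi)$, which exceeds $2m^{-L}$ for large $m$. \qed

\subsection{Proof of Proposition \ref{prop4}}

Both functions have the form $\theta^2/2+\log\mathsf m(\theta)$, where $\mathsf m$ is the moment generating function of a law on $\{0,\dots,q\}$. So their second derivatives lie in $[1,V]$ with $V=1+q^2$, and each higher derivative is bounded. Since $|\mathsf m(\theta+\zeta)/\mathsf m(\theta)-1|\le e^{q|\zeta|}-1$, Cauchy's estimate bounds the third derivatives on a complex strip. Hence a constant radius satisfies (\ref{radius}).

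Let $g(\theta)=b_1(\theta)-q\theta/3$, so that $|g'(\theta)|\le V|\theta|$. Under the posterior $\nu_1$ of the first family, $s=J^{1/2}\beta_0$ has the log-concave density
\[
p(s)\propto e^{-mg(s)}I(s/J^{1/2})^J,\qquad I(a)=\int e^{-m\{g(a+u)+g(a-u)\}/2}\,du .
\]
The integrand of $I(a)$ defines a symmetric law for $u$ whose potential has second derivative in $[m,Vm]$. Integration by parts gives $Eu^2\ge1/(Vm)$ and $Eu^4\le3/m^2$. Since $g'''(0)=2q/27>0$, there is $\kappa_1>0$ such that, for small $|a|$ and large $m$,
\[
-(\log I)'(a)=mg'(a)+\tfrac12mg'''(a)Eu^2+O(1/m)\ge\kappa_1-Vm|a| .
\]
As $m\le J^{1/2}$, a sufficiently small constant $s_0>0$ satisfies
\[
(\log p)'(-2s_0)\le4Vms_0-\kappa_1J^{1/2}\le-\kappa_1m/2 .
\]
By concavity, $p(s+s_0)\le e^{-\kappa_1s_0m/2}p(s)$ for $s\ge-2s_0$. Hence $\nu_1(s\ge-s_0)\le e^{-\kappa_1s_0m/2}$.

Now $b_2\ge b_1$ everywhere, and $b_2-b_1\ge\kappa_2$ on $(-\infty,-s_0]$ for some $\kappa_2>0$. Keeping only the rows of block $0$, we get
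\[
Z_2/Z_1\le E_{\nu_1}e^{-m\{b_2(s)-b_1(s)\}}\le e^{-\kappa_2m}+e^{-\kappa_1s_0m/2}.
\]
Since $m=n/d$, this is the assertion. \qed

\subsection{Proof of Proposition \ref{prop5}}

Let $t$ be the response total. Then $\ell_n=t\beta_0-me^{\beta_0}\sum_{j\ge1}\cosh\beta_j$, and all the functions $\Phi_L$ and $\Phi_L^-$ are even in each $\beta_j$ with $j\ge1$. So the origin is stationary for every $\Phi_L^-$.

Let $N$ be the segment $\{|\beta_0|\le1,\ \beta_1=\dots=\beta_J=0\}$. On $N$ we have $Q=e^{\beta_0}\mathrm{diag}(n,m,\dots,m)$, $h(\beta)\asymp1/m$ and $\Phi_1=(t-d/2)\beta_0-ne^{\beta_0}+\text{const}$. By Proposition \ref{prop1}, the derivative of $\Phi_{L^*}-\Phi_1$ along $N$ is $o(n)$. So both $\Phi_1$ and $\Phi_{L^*}$ have stationary points in $N$. Since $t-d/2=n+O(1)$, we have $\Delta=O(1/n)$ and
\[
\Phi_1(\tb_1)-\Phi_1^-(0)=\tfrac12\log(2\pi/n)+o(1).
\]

On the other hand, $Z/Z^-=\int e^{\varphi(a)}da$, where $\varphi(a)=ta+J\log\{\mathsf K_0(me^a)/\mathsf K_0(m)\}$ is concave and $\mathsf K_0$ is the modified Bessel function. The expansion $\log\mathsf K_0(x)=-x+\frac12\log\{\pi/(2x)\}-1/(8x)+O(x^{-2})$ holds in a complex sector, so it may be differentiated. It gives
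\[
\varphi'(0)=\frac J{8m}+O\Bigl(1+\frac J{m^2}\Bigr),\qquad\varphi''(a)=-ne^a+O(J/m)\quad(|a|\le1).
\]
Since $J/m^3\to\omega$, we get $\varphi(x/n^{1/2})\to\omega^{1/2}x/8-x^2/2$ for each $x$. Concavity provides an integrable majorant for the exponentials. Therefore $\log(Z/Z^-)=\frac12\log(2\pi/n)+\omega/128+o(1)$. \qed

\section{Three commonly used GLMs}\label{secB}

\emph{Linear regression.} Here $b''$ is constant, so every radius satisfies (\ref{radius}). The terms $T_l$ with $l\ge2$ vanish, and $R_1=0$.

\emph{Logistic regression.} For $b(\theta)=\log(1+e^\theta)$,
\[
b''(\theta+\zeta)/b''(\theta)=\{\cosh(\zeta/2)+\tanh(\theta/2)\sinh(\zeta/2)\}^{-2}.
\]
For $|\zeta|\le1/3$, the expression in braces is within $e^{1/6}-1$ of one. Since $(2-e^{1/6})^{-2}<3/2$, we may take $r\equiv1/3$.

\emph{Poisson regression.} For $b(\theta)=e^\theta$, the same ratio is $e^\zeta$. Since $e^{1/3}<3/2$, we may again take $r\equiv1/3$.

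\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barber, R. F., Drton, M. and Tan, K. M. (2016) Laplace approximation in high-dimensional Bayesian regression. In \emph{Statistical Analysis for High-Dimensional Data}. Springer. arXiv:1503.08337.

Brascamp, H. J. and Lieb, E. H. (1976) On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22, 366--389.

Demirkaya, E., Feng, Y., Basu, P. and Lv, J. (2022) Large-scale model selection in misspecified generalized linear models. \emph{Biometrika}, 109, 123--136. (Statements are quoted from arXiv:1803.07418.)

Eldan, R. (2013) Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 532--569.

Fradelizi, M. (2009) Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. \emph{Electron. J. Probab.}, 14, 2068--2090. arXiv:0807.0080.

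Jackiw, R. (1974) Functional evaluation of the effective potential. \emph{Phys. Rev. D}, 9, 1686--1701.

Jona-Lasinio, G. (1964) Relativistic field theories with symmetry-breaking solutions. \emph{Nuovo Cimento}, 34, 1790--1795.

Katsevich, Anya (2024) The Laplace asymptotic expansion in high dimensions. arXiv:2406.12706.

Katsevich, Alexander and Katsevich, Anya (2026) High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

Lee, J., Chae, M. and Martin, R. (2025) Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.

Lov\'asz, L. and Simonovits, M. (1993) Random walks in a convex body and an improved volume algorithm. \emph{Random Struct. Alg.}, 4, 359--412.

Lv, J. and Liu, J. S. (2014) Model selection principles in misspecified models. \emph{J. R. Statist. Soc.} B, 76, 141--167. arXiv:1005.5483.

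Pisier, G. (2012) Grothendieck's theorem, past and present. \emph{Bull. Am. Math. Soc.}, 49, 237--323.

Sartori, N. (2003) Modified profile likelihoods in models with stratum nuisance parameters. \emph{Biometrika}, 90, 533--549.

Schwarz, G. (1978) Estimating the dimension of a model. \emph{Ann. Statist.}, 6, 461--464.

Shun, Z. and McCullagh, P. (1995) Laplace approximation of high dimensional integrals. \emph{J. R. Statist. Soc.} B, 57, 749--760.

Sj\"ostrand, J. (1993) Potential wells in high dimensions I. \emph{Ann. Inst. H. Poincar\'e Phys. Th\'eor.}, 58, 1--41.

Tang, Y. and Reid, N. (2021) Laplace and saddlepoint approximations in high dimensions. arXiv:2107.10885.

Tierney, L. and Kadane, J. B. (1986) Accurate approximations for posterior moments and marginal densities. \emph{J. Am. Statist. Ass.}, 81, 82--86.

Wallace, C. S. and Freeman, P. R. (1987) Estimation and inference by compact coding. \emph{J. R. Statist. Soc.} B, 49, 240--265.

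Wetterich, C. (1993) Exact evolution equation for the effective potential. \emph{Phys. Lett.} B, 301, 90--94.

\endgroup
\end{document}
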